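\documentclass{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cS}{\mathcal{S}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\spn}{span}

\begin{document}

\title{Staircase Null Spaces and a Pythagorean Inequality\\ for Nuclear Norm Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nuclear norm minimization recovers a given matrix if the directional derivative of the norm is strictly positive on the null space of the measurement map. Yi and Xu showed that recovery can also succeed when this derivative vanishes, and gave side conditions that decide the boundary case. We ask for which null spaces no side conditions are needed, so that the non-strict inequality alone characterizes recovery. Equivalently, we ask when the minimizer is unique for all data. For matrix completion, this happens exactly for staircase patterns. For an arbitrary linear map, it happens under every choice of row and column weights exactly when the null space is a staircase in suitable bases. Uniqueness then improves to a sharp inequality: the minimizer $X$ and every feasible $Z$ satisfy
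\[
\|Z\|_*^2\geq\|X\|_*^2+\|Z-X\|_F^2 ,
\]
with no assumption on rank, coherence or dimension. The counterexample of Yi and Xu is an equality case. If $Z-X$ is measured in the nuclear norm, the optimal loss factor for a staircase with $k$ steps is $\frac2\pi\log k+O(1)$. We also reduce the weak null space condition of a staircase to $k$ semidefinite inequalities of size $r\times r$, where $r$ is the rank, and locate its boundary case exactly.
\end{abstract}

\section{INTRODUCTION}

A standard way to reconstruct a low-rank matrix from linear measurements $b$ is to solve
\begin{align}\label{NNM}
&{\rm minimize\ }\|Z\|_*\nonumber\\
&{\rm subject\ to\ }\cA(Z)=b,
\end{align}
where $\cA$ is a linear map on $\R^{m\times n}$ \cite{RFP,CR}. For randomly sampled entries of incoherent matrices, guarantees of optimal order are now available \cite{Yan,Hariri}. For a fixed map, success is governed by null space conditions \cite{RXH,OH}.

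The weak null space condition of Oymak and Hassibi \cite{OH} concerns one given matrix, and is a strict inequality. Yi and Xu \cite{YX} found a $2\times2$ example in which it holds only with equality and the matrix is still recovered. They then gave side conditions that separate two outcomes of equality: unique recovery, and a \emph{tie} between several minimizers.

Their example has a further property. For its null space, equality never produces a tie, whatever the matrix to be recovered. This suggests the question of the present paper: \emph{for which null spaces can ``$>$'' simply be replaced by ``$\geq$''?}

We answer it for all sampling patterns. We also answer it for all linear maps when the property is required to survive a change of row and column weights. In both cases the answer is the class of staircase spaces. These include the missing-data patterns of panel studies with staggered adoption, where the nuclear norm is a common estimator \cite{Athey}. The classification is a dichotomy. Either some choice of weights produces a tie, or every choice satisfies a Pythagorean inequality with constant one.

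For a single instance of (\ref{NNM}), uniqueness has been characterized geometrically by Hoheisel and Paquette \cite{HP} and by Fadili, Nghia and Phan \cite{FNP2}. The latter authors also characterized quadratic growth at a minimizer \cite{FNP1}. That growth is local, with a constant depending on the instance, whereas ours is global with an optimal absolute constant. Uniqueness for all data was characterized for polyhedral norms by Schneider and Tardivel \cite{ST}.

Several ingredients come from operator theory, where staircase spaces are called nest bimodules \cite{EP}. Uniqueness for square block triangular patterns is a case of the unique extension theorem of Blecher and Labuschagne \cite{BL}, whose commutative ancestor is due to Doob \cite{Doob}. If the missing entries form whole rows, the minimizer fills them with zeros, and our inequality follows from one of Bhatia and Kittaneh \cite{BK}. Recovering a triangular matrix from its skew part is a classical device \cite{GK}. Our upper bound for this operation is that of Mathias \cite{Mathias}, and the interpolation in Lemma \ref{Lem:Interp} is a finite version of a theorem of Katsoulis, Moore and Trent \cite{KMT}. To our knowledge, the classification among all linear maps, the Pythagorean inequality for general staircases, and its sharp nuclear norm form are new.

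Section \ref{Sec:Prelim} fixes the problem and gives three small examples. Section \ref{Sec:Main} states the theorems and the key lemmas, and proves the theorems. Section \ref{Sec:Sparse} makes the comparison with $\ell_1$ minimization. The lemmas are proved in the Appendix.

\medskip
\textbf{Notations}: All matrices are real unless stated otherwise. We write $\|\cdot\|_*$, $\|\cdot\|_F$ and $\|\cdot\|$ for the nuclear, Frobenius and spectral norms, and $\langle Y,X\rangle=\Tr(Y^TX)$. The skew part of a square matrix $B$ is $(B-B^T)/2$. For subspaces $E$ and $F$, we let $E\otimes F=\spn\{uv^T:u\in E,\ v\in F\}$, and $\Pi_E$ is the orthogonal projection onto $E$. Logarithms are natural.

\section{PRELIMINARIES}\label{Sec:Prelim}

Let $\cN$ be the null space of $\cA$. The vector $b$ always lies in the range of $\cA$. Let $X=U\Sigma V^T$ be a compact singular value decomposition, and complete $U$ and $V$ to orthogonal matrices $[U\ \bar U]$ and $[V\ \bar V]$. The directional derivative of the nuclear norm at $X$ is
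\begin{align}
\varphi_X(Q)=\Tr(U^TQV)+\|\bar U^TQ\bar V\|_* .
\end{align}

{\bf Weak null space condition from \cite{OH}:} $\varphi_X(Q)>0$ for every nonzero $Q\in\cN$. We call this the \emph{strict condition}.

\medskip
By convexity and the description of the subdifferential in \cite{Watson}, the following are equivalent:
\begin{itemize}
\item $X$ is a solution of (\ref{NNM}) with $b=\cA(X)$;
\item $\varphi_X(Q)\geq0$ for all $Q\in\cN$;
\item there is a \emph{certificate} $Y\in\cN^\perp$ with $\|Y\|\leq1$ and $\langle Y,X\rangle=\|X\|_*$.
\end{itemize}
Hence the non-strict inequality characterizes unique recovery for every $X$ exactly when (\ref{NNM}) has no tie for any $b$.

Given invertible \emph{weights} $P\in\R^{m\times m}$ and $R\in\R^{n\times n}$, we also consider
\begin{align}\label{WNNM}
&{\rm minimize\ }\|PZR\|_*\nonumber\\
&{\rm subject\ to\ }\cA(Z)=b.
\end{align}
In the variable $PZR$, this is (\ref{NNM}) with null space $P\cN R$. Choosing weights amounts to choosing inner products on $\R^m$ and $\R^n$.

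\medskip
{\bf Staircase spaces:} We call $\cN$ a \emph{staircase space with $k$ steps} if
\begin{align}\label{Stair}
\cN=\sum_{l=1}^kE_l\otimes F_l,\qquad 0\neq E_1\subsetneq\dots\subsetneq E_k\subseteq\R^m,\qquad \R^n\supseteq F_1\supsetneq\dots\supsetneq F_k\neq0 .
\end{align}
We allow $k=0$, meaning $\cN=0$. If $\cN$ is a staircase space, so is $P\cN R$.

Choose orthonormal bases adapted to the two chains. The rows split into blocks $I_0,\dots,I_k$ and the columns into blocks $J_0,\dots,J_k$, so that $E_l$ corresponds to $I_0\cup\dots\cup I_{l-1}$ and $F_l$ to $J_l\cup\dots\cup J_k$. Only $I_k$ and $J_0$ can be empty. In these \emph{adapted coordinates}, $\cN$ consists of the strictly block upper triangular matrices, and $\cN^\perp$ of the block lower triangular ones. With $E_0=0$ and $F_{k+1}=0$, this reads
\begin{align}\label{StairMap}
\cN=\{W: W(F_{l+1}^\perp)\subseteq E_l\ \text{ for } 0\leq l\leq k\}.
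\end{align}

A set $\Omega$ of observed entries is a \emph{staircase pattern} if the sets of unobserved columns of the different rows are totally ordered by inclusion. The null space of the sampling map is then a staircase space. Its steps are the maximal unobserved rectangles.

\medskip
\emph{Example 1.} In \cite{YX}, the null space is spanned by the $2\times2$ all-ones matrix $Q$, and $X=\diag(-1,0)$. This is a staircase space with one step. There $\varphi_X(Q)=0$, and for $t\geq0$,
\begin{align}\label{YXex}
\|X+tQ\|_*^2=1+4t^2=\|X\|_*^2+\|tQ\|_F^2 .
\end{align}

\emph{Example 2.} Suppose only the diagonal of $I_2$ is observed. All matrices $\left[\begin{smallmatrix}1&t\\t&1\end{smallmatrix}\right]$ with $|t|\leq1$ have the certificate $I_2$, so there is a tie.

\emph{Example 3.} A null space can avoid ties through a numerical accident. Let $\cN=\spn\{\diag(2,1)\}$. If two solutions differ by $Q\neq0$, they have a common certificate $Y$, so $YY^TQ=Q$ and $Y^TQ$ is symmetric. Then $Y$ is orthogonal, and $Y^TQ$ is a traceless symmetric $2\times2$ matrix with unequal singular values. This is impossible. However, the weight $P=\diag(\frac12,1)$ turns $\cN$ into $\spn\{I_2\}$, which has a tie at $\diag(1,-1)$. We use weights to exclude such accidents, and do not attempt to classify the general maps that avoid ties for the unweighted norm only.

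\section{NULL SPACES WITHOUT TIES}\label{Sec:Main}

Theorem \ref{Thm:Class} is the classification. Theorem \ref{Thm:Pyth} gives the sharp inequalities, and Theorem \ref{Thm:Test} makes the null space condition explicit.

\begin{thm}\label{Thm:Class}
Let $\cA$ be any linear map on $\R^{m\times n}$, with null space $\cN$. The following are equivalent.
\begin{enumerate}
\item[(1)] For all weights $P,R$ and all $b$, problem (\ref{WNNM}) has exactly one solution.
\item[(2)] $\Tr\big((Y^TQ)^2\big)=0$ for all $Y\in\cN^\perp$ and $Q\in\cN$.
\item[(3)] $\cN$ is a staircase space.
\item[(4)] For all weights $P,R$ and all $b$, every solution $X$ and every feasible $Z$ of (\ref{WNNM}) satisfy
\[
\|PZR\|_*^2\geq\|PXR\|_*^2+\|P(Z-X)R\|_F^2 .
\]
\end{enumerate}
If $\cA$ samples the entries in $\Omega$, they are also equivalent to each of the following.
\begin{enumerate}
\item[(5)] The unweighted problem (\ref{NNM}) has exactly one solution for every $b$.
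\item[(6)] $\Omega$ is a staircase pattern.
\end{enumerate}
\end{thm}

Condition (2) is a polynomial identity of degree four. It can be checked on bases of $\cN$ and $\cN^\perp$ by polarization, without solving any optimization problem.

\begin{thm}\label{Thm:Pyth}
Let $\cN$ be a staircase space with $k\geq1$ steps.
\begin{enumerate}
\item[(a)] Every solution $X$ and every feasible $Z$ of (\ref{NNM}) satisfy
\begin{align}\label{Pyth}
\|Z\|_*^2\geq\|X\|_*^2+\|Z-X\|_F^2 .
\end{align}
Equality holds whenever $Z$ has rank one.
\item[(b)] Let $\gamma(\cN)$ be the smallest $\gamma$ such that, for all $b$ and all such $X$ and $Z$,
\[
\|Z-X\|_*\leq\gamma\sqrt{\|Z\|_*^2-\|X\|_*^2}.
\]
Then $\gamma(\cN)=1$ if $k=1$, and in general
\begin{align}\label{Gamma}
\frac2\pi\log k-1\leq\gamma(\cN)\leq\frac2\pi\log k+3 .
\end{align}
\end{enumerate}
\end{thm}

\begin{thm}\label{Thm:Test}
Let $\cN$ be the staircase space (\ref{Stair}) with $k\geq1$, let $X=U\Sigma V^T$ have rank $r\geq1$, and let $b=\cA(X)$. Define
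\[
\Gamma_l=I_r-U^T\Pi_{E_l}U-V^T\Pi_{F_l}V,\qquad 1\leq l\leq k .
\]
\begin{enumerate}
\item[(a)] $X$ is the unique solution of (\ref{NNM}) if and only if every $\Gamma_l$ is positive semidefinite.
\item[(b)] The strict condition holds if and only if every $\Gamma_l$ is positive definite.
\item[(c)] If $\lambda\geq1$ and
\begin{align}\label{Lambda}
U^T\Pi_{E_l}U\preceq\lambda^2\,(I_r-V^T\Pi_{F_l}V),\qquad 1\leq l\leq k,
\end{align}
then the solution $\hat X$ of (\ref{NNM}) satisfies $\|\hat X-X\|_F\leq\sqrt{1-\lambda^{-2}}\,\|X\|_*$.
\end{enumerate}
\end{thm}

Thus recovery without the strict condition occurs exactly when all $\Gamma_l$ are positive semidefinite and at least one is singular. In Example 1, $\Gamma_1=1-\frac12-\frac12=0$. For the $n\times n$ all-ones matrix observed on and below the diagonal, all $n-1$ of the $\Gamma_l$ vanish.

The proofs use four lemmas. The first is a sharp quantitative form of a fact used in \cite[Lemma 3.4]{YX}, namely that $\|B\|_*=\Tr B$ forces $B$ to be symmetric.

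\begin{lem}\label{Lem:Skew}
Let $B\in\R^{d\times d}$ have skew part $K$. Then
\begin{align}\label{Skew}
\|B\|_*^2\geq(\Tr B)^2+\|K\|_*^2 .
\end{align}
If $\Tr B=0$, $\varepsilon>0$ and $S=(K^TK)^{1/2}+\varepsilon I$, then
\begin{align}\label{SkewSharp}
\limsup_{t\to0}\frac{\|S+tB\|_*^2-\|S\|_*^2}{t^2}\leq\|K\|_*\big(\|K\|_*+\varepsilon d\big).
\end{align}
\end{lem}

\begin{lem}\label{Lem:Trunc}
Let $K$ denote the skew part of a square matrix $\Delta$.
\begin{enumerate}
\item[(a)] If $\Delta$ is strictly block upper triangular with $k+1$ square diagonal blocks, then $\|\Delta\|_*\leq(\frac2\pi\log k+3)\|K\|_*$. If $k=1$, then $\|\Delta\|_*=\|K\|_*$.
\item[(b)] If $d$ is a positive multiple of $4$, some nonzero strictly upper triangular $\Delta\in\R^{d\times d}$ satisfies $\|\Delta\|_*\geq\frac2\pi\log(\frac d2+1)\,\|K\|_*$.
\end{enumerate}
\end{lem}

For $G\in\R^{m\times r}$ and $H\in\R^{n\times r}$ of full column rank, put
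\[
\cN[G,H]=\{C\in\R^{r\times r}:GCH^T\in\cN\}.
\]
Replacing $(G,H)$ by $(GM,HM^{-T})$ conjugates this space by the invertible matrix $M$. An \emph{obstruction} is a triple $(G,H,T)$ with $r\geq1$ such that
\begin{itemize}
\item $I_r\in\cN[G,H]$;
\item $T\in\R^{r\times r}$ is invertible and diagonalizable over $\R$;
\item $\Tr(TC)=0$ for every $C\in\cN[G,H]$.
\end{itemize}

\begin{lem}\label{Lem:Tie}
If $\cN$ has an obstruction, then conditions (1) and (2) of Theorem \ref{Thm:Class} both fail.
\end{lem}

\begin{lem}\label{Lem:Interp}
In the setting of Theorem \ref{Thm:Test}, suppose (\ref{Lambda}) holds with $\lambda\geq1$. Then some $Y\in\cN^\perp$ has $\|Y\|\leq1$ and $YV=U/\lambda$. If $\lambda=1$ and every $\Gamma_l$ is positive definite, we can also require that $\|Yx\|_2=\|x\|_2$ only for $x$ in the range of $V$.
\end{lem}

We prove Theorem \ref{Thm:Pyth} first, since the other two theorems use it.

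\medskip
\emph{Proof for Theorem \ref{Thm:Pyth}:}
Work in adapted coordinates. Let $Y$ be a certificate for $X$, and let $Q=Z-X\in\cN$. Adjoin $m$ new columns to the block $J_0$, and set
\[
\tilde Y=\big[(I-YY^T)^{1/2}\ \ Y\big],\qquad S=\tilde Y^T\,[\,0\ \ X\,],\qquad \Delta=\tilde Y^T\,[\,0\ \ Q\,].
\]
Since $\tilde Y\tilde Y^T=I$, the square matrices $S$, $\Delta$ and $B=S+\Delta$ have the same nonzero singular values as $X$, $Q$ and $Z$, respectively.

We have $\Tr S=\langle Y,X\rangle=\|S\|_*$, so $S$ is symmetric by (\ref{Skew}). The matrix $\tilde Y$ is block lower triangular, and $[0\ \ Q]$ is strictly block upper triangular. Hence $\Delta$ is strictly block upper triangular with $k+1$ diagonal blocks. It follows that $\Tr B=\|X\|_*$, and that $B$ and $\Delta$ have the same skew part $K$. By (\ref{Skew}),
\begin{align}\label{Core}
\|Z\|_*^2-\|X\|_*^2\geq\|K\|_*^2 .
\end{align}

\noindent\textbf{Part (a):} The nonzero singular values of $K$ come in equal pairs, so $\|K\|_*^2\geq2\|K\|_F^2$. The matrices $\Delta$ and $\Delta^T$ have disjoint supports, so $2\|K\|_F^2=\|\Delta\|_F^2=\|Q\|_F^2$. This proves (\ref{Pyth}). If $Z$ has rank one, so does $B$, and
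\[
\|Z\|_*^2-\|X\|_*^2=\|B\|_F^2-\Tr(B^2)=2\|K\|_F^2=\|Q\|_F^2 .
\]

\noindent\textbf{Part (b):} The upper bounds follow from (\ref{Core}) and Lemma \ref{Lem:Trunc}(a). Taking $X=0$ shows that $\gamma(\cN)\geq1$. This settles the claim for $k=1$, and the lower bound for $k\leq4$.

For $k\geq5$, let $d=4\lfloor(k-1)/4\rfloor$. Choose one row from each of $I_1,\dots,I_d$ and one column from each of $J_1,\dots,J_d$. We place $d\times d$ matrices on this submatrix, with zeros elsewhere. Then $I_d$ lies in $\cN^\perp$, and every strictly upper triangular matrix lies in $\cN$.

Take $\Delta$ and $K$ from Lemma \ref{Lem:Trunc}(b), and let $S=(K^TK)^{1/2}+\varepsilon I$. The matrix $X=S$ has the certificate $I_d$, and $Z=S+t\Delta$ is feasible for the same data. Letting $t\to0$ and then $\varepsilon\to0$ in (\ref{SkewSharp}), we obtain
\[
\gamma(\cN)\geq\frac{\|\Delta\|_*}{\|K\|_*}\geq\frac2\pi\log\Big(\frac d2+1\Big)\geq\frac2\pi\log\frac k4\geq\frac2\pi\log k-1 .
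\]
\hfill$\square$

\medskip
\emph{Proof for Theorem \ref{Thm:Class}:}
Applying Theorem \ref{Thm:Pyth}(a) to $P\cN R$ gives (3)$\Rightarrow$(4); the case $\cN=0$ is trivial. Clearly (4)$\Rightarrow$(1). Also (3)$\Rightarrow$(2), since $Y^TQ$ is strictly block upper triangular in adapted coordinates.

By Lemma \ref{Lem:Tie}, each of (1) and (2) excludes obstructions. We therefore assume that $\cN$ has no obstruction, and prove (3) in three steps.

\medskip
\noindent\textbf{Step 1: the rank-one elements span a staircase space.}
For $u\in\R^m$, let $F(u)=\{v:uv^T\in\cN\}$. We claim that these subspaces form a chain. If not, there are $u_1,u_2$ and
\[
v_1\in F(u_1)\setminus F(u_2),\qquad v_2\in F(u_2)\setminus F(u_1).
\]
Both $G=[u_1\ u_2]$ and $H=[v_1\ v_2]$ then have rank two. The space $\cN[G,H]$ contains the diagonal matrices, but neither $e_1e_2^T$ nor $e_2e_1^T$. So it is spanned by the diagonal matrices and at most one antidiagonal matrix, both of whose antidiagonal entries are nonzero. Consequently some
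\[
T=\begin{bmatrix}0&p\\q&0\end{bmatrix},\qquad pq\neq0,
\]
satisfies $\Tr(TC)=0$ on $\cN[G,H]$. Replacing $u_2$ by $-u_2$ and $p$ by $-p$ if necessary, we may assume $pq>0$. Then $T$ has eigenvalues $\pm\sqrt{pq}$, and $(G,H,T)$ is an obstruction. This proves the claim.

Let $F_1\supsetneq\dots\supsetneq F_k$ be the nonzero subspaces among the $F(u)$ with $u\neq0$, and let $E_l=\{u:F(u)\supseteq F_l\}$. The $E_l$ are nonzero, strictly increasing subspaces. Thus $\cN_0=\sum_lE_l\otimes F_l$ is a staircase space that lies in $\cN$ and contains every rank-one element of $\cN$.

\medskip
\noindent\textbf{Step 2: an extra element of least rank triangularizes this space.}
Suppose $\cN\neq\cN_0$. Choose $Q\in\cN\setminus\cN_0$ of least rank $r$, so that $r\geq2$. Write $Q=GH^T$, where $G$ and $H$ have $r$ columns, and put
\[
\cN'=\cN[G,H],\qquad \cN_0'=\cN_0[G,H].
\]
Then $I_r\in\cN'\setminus\cN_0'$. By minimality of $r$,
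\begin{align}\label{Inv}
\text{every element of }\cN'\setminus\cN_0'\text{ is invertible.}
\end{align}

For $0\leq l\leq k$, let $\cD_l=H^T(F_{l+1}^\perp)$ and $\cS_l=\{x\in\R^r:Gx\in E_l\}$. Both are increasing chains of subspaces, with $\cD_k=\R^r$ and $\cS_0=0$. By (\ref{StairMap}),
\[
\cN_0'=\{C:C(\cD_l)\subseteq\cS_l\ \text{ for }0\leq l\leq k\}.
\]
We claim that $\cS_l\subseteq\cD_{l-1}$ for $l\geq1$. Otherwise, take $x\in\cS_l\setminus\cD_{l-1}$ and $y\perp\cD_{l-1}$ with $y^Tx=1$. The matrix $xy^T$ annihilates $\cD_j$ for $j<l$, and its range lies in $\cS_j$ for $j\geq l$. So $xy^T\in\cN_0'$. But then $I_r-xy^T$ is a singular element of $\cN'\setminus\cN_0'$, contrary to (\ref{Inv}).

Hence every $C\in\cN_0'$ annihilates $\cD_0$ and maps $\cD_l$ into $\cD_{l-1}$ for $l\geq1$. After replacing $(G,H)$ by a suitable $(GM,HM^{-T})$, all elements of $\cN_0'$ are strictly upper triangular.

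\medskip
\noindent\textbf{Step 3: construction of an obstruction.}
The linear map $C\mapsto Ce_1$ on $\cN'$ has kernel exactly $\cN_0'$, by Step 2 and (\ref{Inv}). Since $r\geq2$, the matrix
\[
\Lambda=\diag\Big(1,2,\dots,r-1,-\frac{r(r-1)}2\Big)
\]
has distinct nonzero diagonal entries and trace zero. The functional $C\mapsto\Tr(\Lambda C)$ vanishes on $\cN_0'$, so it factors through $C\mapsto Ce_1$. That is, some $z\in\R^r$ satisfies
\[
\Tr(\Lambda C)+z^TCe_1=0\qquad\text{for all }C\in\cN' .
\]
Taking $C=I_r$ gives $z_1=0$. Therefore $T=\Lambda+e_1z^T$ is upper triangular with the same diagonal as $\Lambda$. It is invertible and diagonalizable over $\R$, and $\Tr(TC)=0$ on $\cN'$. So $(G,H,T)$ is an obstruction. This contradiction shows that $\cN=\cN_0$, which is (3).

\medskip
\noindent\textbf{Sampling maps:}
We already know that (6)$\Rightarrow$(3)$\Rightarrow$(1)$\Rightarrow$(5). If (6) fails, there are rows $i,i'$ and columns $j,j'$ such that $(i,j)$ and $(i',j')$ are observed while $(i,j')$ and $(i',j)$ are not. Placing Example 2 and its certificate on this submatrix, with zeros elsewhere, gives a tie. So (5) fails.
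\hfill$\square$

\medskip
\emph{Proof for Theorem \ref{Thm:Test}:}

\noindent\textbf{Parts (c) and (a):} The matrix $Y$ of Lemma \ref{Lem:Interp} gives
\[
\|\hat X\|_*\geq\langle Y,\hat X\rangle=\langle Y,X\rangle=\|X\|_*/\lambda .
\]
Applying (\ref{Pyth}) to the solution $\hat X$ and the feasible point $X$ proves (c). The case $\lambda=1$ is the ``if'' part of (a).

Conversely, a certificate $Y$ for $X$ satisfies $YV=U$ and $\Pi_{E_l}Y\Pi_{F_l}=0$. Hence $\Pi_{E_l}U=\Pi_{E_l}Y(I-\Pi_{F_l})V$. As $\|Y\|\leq1$, this gives $\Gamma_l\succeq0$.

\medskip
\noindent\textbf{Part (b), sufficiency:} Suppose every $\Gamma_l$ is positive definite. The matrix of Lemma \ref{Lem:Interp} then has the form $Y=UV^T+\bar UW\bar V^T$ with $\|W\|<1$. For $Q\in\cN$, the identity $\langle Y,Q\rangle=0$ yields
\[
\varphi_X(Q)\geq(1-\|W\|)\,\|\bar U^TQ\bar V\|_* .
\]
So if $\varphi_X(Q)\leq0$, then $Q=UB^T+CV^T$ for some $B$ and $C$.

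In adapted coordinates, let $U_l$ and $V_l$ be the row blocks of $U$ and $V$ indexed by $I_l$ and $J_l$. Since
\[
\Gamma_1=V_0^TV_0-U_0^TU_0,\qquad \Gamma_k=U_k^TU_k-V_k^TV_k,
\]
both $V_0$ and $U_k$ have full column rank. The columns $J_0$ of $Q$ vanish, so the range of $C$ lies in that of $U$. Hence $Q=U\tilde B^T$ for some $\tilde B$. The rows $I_k$ of $Q$ vanish too, so $U_k\tilde B^T=0$ and $Q=0$.

\medskip
\noindent\textbf{Part (b), necessity:} The strict condition implies $\Gamma_l\succeq0$ for all $l$, by (a). Suppose $\Gamma_lx=0$ with $x\neq0$, and put
\[
u=\Pi_{E_l}Ux,\qquad v=\Pi_{F_l}Vx,\qquad p=U^Tu,\qquad q=V^Tv .
\]
Then $p+q=x$, and
\[
\|\bar U^Tu\|_2^2=x^Tp-p^Tp=p^Tq,\qquad \|\bar V^Tv\|_2^2=x^Tq-q^Tq=p^Tq .
\]
If $u$ and $v$ are nonzero, then $Q=-uv^T$ is a nonzero element of $\cN$ with $\varphi_X(Q)=-p^Tq+p^Tq=0$.

If $u=0$, then $q=x$, $v\neq0$ and $\bar V^Tv=0$. For any nonzero $w\in E_l$, we get $\varphi_X(wv^T)=w^TUx=w^Tu=0$. The case $v=0$ is symmetric. In each case the strict condition fails.
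\hfill$\square$

\medskip
The Pythagorean inequality also gives stability in the data, again with no assumption on the matrices.

\begin{cor}
Let $\cN$ be a staircase space, and let $X$ and $X'$ solve (\ref{NNM}) for the data $\cA(Z)$ and $\cA(Z')$. With $\varepsilon=\|Z-Z'\|_*$ and $\nu=\min\{\|X\|_*,\|X'\|_*\}$,
\[
\|X-X'\|_F\leq\varepsilon+\sqrt{\varepsilon^2+2\varepsilon\nu}.
\]
The exponent $1/2$ of $\varepsilon$ cannot be improved.
\end{cor}

\begin{proof}
Assume $\nu=\|X'\|_*$. The matrix $X'+Z-Z'$ is feasible for the data $\cA(Z)$ and has nuclear norm at most $\nu+\varepsilon$. By (\ref{Pyth}), its Frobenius distance to $X$ is at most $\sqrt{\varepsilon^2+2\varepsilon\nu}$. The bound follows from the triangle inequality.

For sharpness, leave the entry $(1,2)$ of a $2\times2$ matrix unobserved, and let
\[
X=\begin{bmatrix}0&0\\\delta&1\end{bmatrix},\qquad X'=\begin{bmatrix}\delta^2&\delta\\\delta&1\end{bmatrix}.
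\]
Both are solutions by Theorem \ref{Thm:Test}(a). Their data differ by $\delta^2$ in one entry, while $\|X-X'\|_F\geq|\delta|$.
\end{proof}

\section{Comparisons with sparse recovery}\label{Sec:Sparse}

For vectors, the same question has a degenerate answer. Minimizing $\sum_iw_i|z_i|$ over a translate of a subspace $\cN\subseteq\R^n$ has a unique solution for all translates and all positive weights only if $\cN$ is a coordinate subspace.

To see this, suppose it is not. Choose $q\in\cN$ of minimal support $K$ among the elements outside the span of the unit vectors contained in $\cN$. Then $|K|\geq2$, and the multiples of $q$ are the only elements of $\cN$ supported in $K$. Choose a vector $y_K\perp q_K$ with no zero entry, and extend it to $y\in\cN^\perp$. Take $w_i=|y_i|$ on $K$ and $w_i>|y_i|$ elsewhere. If $x=\sgn(y)$ on $K$ and $x=0$ elsewhere, then $y$ certifies $x+tq$ for all small $t$, so there is a tie.

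For a coordinate subspace, the minimizer $x$ fills the missing entries with zeros, and $\|z\|_1=\|x\|_1+\|z-x\|_1$. No nonzero missing entry is ever inferred, and the boundary case never occurs at a minimizer.

Staircase spaces are the matrix counterpart of coordinate subspaces, but they behave differently in both respects. By Theorem \ref{Thm:Test}, they recover every rank-$r$ matrix in the relatively open set where all $\Gamma_l$ are positive definite, and also every rank-$r$ matrix on its boundary. The additive identity for the $\ell_1$ norm is replaced by the Pythagorean inequality (\ref{Pyth}), whose quadratic growth is what permits the equality observed in (\ref{YXex}).

\section*{Appendix}

\section{Proof for Lemma \ref{Lem:Skew}}

Let $O$ be the partial isometry in the polar decomposition of $K$. It is skew-symmetric, and $\langle O,B\rangle=\langle O,K\rangle=\|K\|_*$. For $Y=\cos\theta\,I+\sin\theta\,O$, we have
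\[
Y^TY=\cos^2\theta\,I+\sin^2\theta\,O^TO\preceq I .
\]
Therefore $\|B\|_*\geq\cos\theta\,\Tr B+\sin\theta\,\|K\|_*$. Maximizing over $\theta$ proves (\ref{Skew}).

Now let $\Tr B=0$ and $M_t=S+t(B+B^T)/2$. For small $t$, the matrix $M_t$ is positive definite and $\Tr M_t=\Tr S=\|S\|_*$. Since $S+tB=M_t+tK$, the Cauchy--Schwarz inequality gives
\begin{align*}
\|S+tB\|_*^2&\leq\|M_t^{1/2}\|_F^2\,\|M_t^{-1/2}(M_t+tK)\|_F^2\\
&=\Tr S\,\big(\Tr S+t^2\Tr(K^TM_t^{-1}K)\big).
\end{align*}
As $t\to0$, the last trace tends to
\[
\Tr(K^TS^{-1}K)=\sum_i\frac{\sigma_i(K)^2}{\sigma_i(K)+\varepsilon}\leq\|K\|_* ,
\]
where we used $KK^T=K^TK$. Since $\Tr S=\|K\|_*+\varepsilon d$, this proves (\ref{SkewSharp}).

\section{Proof for Lemma \ref{Lem:Trunc}}

Write $\Delta=K+L$, where $L=(\Delta+\Delta^T)/2$. The blocks satisfy $L_{ij}=\sgn(j-i)K_{ij}$.

\medskip
\noindent\textbf{Part (a):} If $k=1$, the nonzero singular values of $K$ are those of $\Delta/2$, each repeated twice.

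In general we follow \cite{Mathias}. Let $q=k+1$ and $\omega_l=\exp((2l-1)\pi\imath/q)$ for $1\leq l\leq q$, where $\imath=\sqrt{-1}$. For $|j|<q$,
\[
\sgn(j)=\sum_{l=1}^qc_l\omega_l^j,\qquad c_l=\frac1q\sum_{h=1}^{q-1}\omega_l^{-h},\qquad |c_l|=\frac1q\Big|\cot\frac{(2l-1)\pi}{2q}\Big| .
\]
For $0\leq j<q$ this is Fourier inversion, and for negative $j$ it follows from $\omega_l^q=-1$. Hence $L=\sum_lc_lD_l^*KD_l$, where the complex unitary matrix $D_l$ multiplies block $j$ by $\omega_l^j$. Using $\cot x\leq1/x$ on $(0,\pi/2]$, we get
\[
\sum_{l=1}^q|c_l|\leq\frac4\pi\sum_{1\leq l\leq q/2}\frac1{2l-1}\leq\frac4\pi+\frac2\pi\log k .
\]
Thus $\|\Delta\|_*\leq\|K\|_*+\|L\|_*\leq(1+\frac4\pi+\frac2\pi\log k)\|K\|_*$, and $1+\frac4\pi<3$.

\medskip
\noindent\textbf{Part (b):} Let $K_{ij}=\sin(\pi(j-i)/2)$, and let $\Delta$ be twice the strictly upper triangular part of $K$. We have $K=cs^T-sc^T$, where $c_i=\cos(\pi i/2)$ and $s_i=\sin(\pi i/2)$. These vectors are orthogonal and have squared norm $d/2$, so $\|K\|_*=d$.

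The symmetric part is $L_{ij}=g(i-j)$, where $g(j)=\sin(\pi|j|/2)$. The sum $g(j-1)+g(j+1)$ equals $2$ for $j=0$ and vanishes otherwise. Also $g(d-j)=-g(j)$ for $0\leq j\leq d$.

Let $C$ be the adjacency matrix of the cycle $1,2,\dots,d$, with weight $-1$ on the edge $\{d,1\}$. The two identities for $g$ say that $CL=2I$. The eigenvalues of $C$ are $2\cos((2l-1)\pi/d)$ for $1\leq l\leq d$. Therefore
\[
\|L\|_*=\sum_{l=1}^d\Big|\sec\frac{(2l-1)\pi}d\Big|=4\sum_{l=1}^{d/4}\csc\frac{(2l-1)\pi}d\geq\frac{4d}\pi\sum_{l=1}^{d/4}\frac1{2l-1}\geq\frac{2d}\pi\log\Big(\frac d2+1\Big).
\]
Finally, $\|\Delta\|_*\geq\|L\|_*$ by the triangle inequality.

\section{Proof for Lemma \ref{Lem:Tie}}

Let $(G,H,T)$ be an obstruction. By conjugation we may assume that $T$ is diagonal. Now replace $G$ by $GT^{-1}$, which multiplies $\cN[G,H]$ on the left by $T$. Every element of the new space $\cN[G,H]$ is traceless, and $T$ is one of them. Put $Q=GTH^T\in\cN$.

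The functional $GCH^T\mapsto\Tr C$ vanishes on the intersection of its domain with $\cN$. It therefore extends to a functional on $\R^{m\times n}$ that vanishes on $\cN$. In other words, there is $Y\in\cN^\perp$ with $G^TYH=I_r$.

Let the columns of $G'$ be a basis of $\{u:u^TYH=0\}$, and those of $H'$ a basis of $\{v:G^TYv=0\}$. Then $[G\ G']$ and $[H\ H']$ are invertible, and
\[
Y'=[G\ G']^T\,Y\,[H\ H']=\begin{bmatrix}I_r&0\\0&G'^TYH'\end{bmatrix}.
\]
Scaling down $G'$ if necessary, we obtain $\|Y'\|=1$. Take $P=[G\ G']^{-1}$ and $R=[H\ H']^{-T}$. Then $\langle Y',PWR\rangle=\langle Y,W\rangle$ for every $W$, so $Y'\in(P\cN R)^\perp$. Moreover,
\[
PQR=\begin{bmatrix}T&0\\0&0\end{bmatrix}.
\]
For small $t$, the diagonal matrix $I_r+tT$ is positive definite, so $Y'$ is a certificate for $P(GH^T+tQ)R$. These matrices are distinct and have the same measurements. Hence condition (1) fails.

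The matrix $Y^TQ$ is similar to $Y'^T(PQR)$, whose square has trace $\Tr(T^2)>0$. Hence condition (2) fails as well.

\section{Proof for Lemma \ref{Lem:Interp}}

Use adapted coordinates, with row blocks $U_l$ and $V_l$ as before. For $0\leq l\leq k+1$, let
\[
\Theta_l=\Big(\sum_{j<l}\big(\lambda^2V_j^TV_j-U_j^TU_j\big)\Big)^{1/2}.
\]
The matrix under the root is zero for $l=0$ and equals $(\lambda^2-1)I_r$ for $l=k+1$. For the other $l$ it is positive semidefinite by (\ref{Lambda}). For $0\leq l\leq k$, the matrices
\[
\begin{bmatrix}\lambda V_l\\\Theta_l\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}U_l\\\Theta_{l+1}\end{bmatrix}
\]
have the same Gram matrix. So there is a partial isometry $T_l$ that carries the first to the second and vanishes on the orthogonal complement of the range of the first.

Given $x=(x_0,\dots,x_k)$, set $h_0=0\in\R^r$ and define recursively
\[
\begin{bmatrix}y_l\\h_{l+1}\end{bmatrix}=T_l\begin{bmatrix}x_l\\h_l\end{bmatrix},\qquad Yx=(y_0,\dots,y_k).
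\]
Since $y_l$ depends only on $x_0,\dots,x_l$, we have $Y\in\cN^\perp$. Summing the inequalities
\[
\|y_l\|_2^2+\|h_{l+1}\|_2^2\leq\|x_l\|_2^2+\|h_l\|_2^2
\]
gives $\|Y\|\leq1$. For $x=\lambda Vc$, induction gives $h_l=\Theta_lc$ and $y_l=U_lc$. Thus $YV=U/\lambda$.

Suppose finally that $\lambda=1$ and that $\Theta_l^2=\Gamma_l$ is invertible for $1\leq l\leq k$. If $\|Yx\|_2=\|x\|_2$, each of the inequalities above is an equality. Then $(x_l,h_l)=(V_lc_l,\Theta_lc_l)$ for some $c_l\in\R^r$. For $0\leq l<k$, it follows that $\Theta_{l+1}c_l=h_{l+1}=\Theta_{l+1}c_{l+1}$. Hence all $c_l$ coincide, and $x=Vc_0$.

\end{document}
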